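# Near-Optimal Hierarchical Smoothing with Class Priors and Missing Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical classifier returns noisy scores at some nodes of a taxonomy and no score at others. Punera and Ghosh proposed repairing such outputs by isotonic smoothing, and left open how class priors should be used. We answer this question for single-label tree taxonomies in the following model. Each available score is the true posterior probability plus independent Gaussian noise of known variance, and the class prior is all that is known about the documents.

For every tree, prior, choice of noise levels and set of missing classifiers, we give one polynomial-time post-processor that is optimal at every node, missing or not, up to polylogarithmic factors and inverse-polynomial additive terms. The lower bound comes from a single distribution of documents that is hard at all nodes at once.

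For squared error weighted by classifier precision, which does not score missing nodes, we remove the logarithms. An explicit formula gives the optimal risk for every tree and prior, up to a universal factor and an additive constant. After preprocessing, this risk is attained in linear time per document.

**Keywords:** Hierarchical Classification, Taxonomy, Class Priors, Missing Classifiers, Minimax Estimation

## 1. INTRODUCTION

Classifiers trained separately at the nodes of a taxonomy estimate related quantities, so their outputs can correct one another. Punera and Ghosh [11] exploited this by replacing the scores with nearby scores that respect the hierarchy. They considered two settings.

- **Scenario I**: every document belongs to a leaf class.
- **Scenario II**: documents may also belong to internal classes.

They also used smoothing to fill in scores at nodes that have no classifier. When about 90% of the classifiers were missing, smoothing did about as well as guessing from the class priors. They asked for a principled way to combine the two sources of information.

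To answer this one must know how accurately a node's score can be recovered from the remaining classifiers and the prior. The priors cannot be left out: Section 4 gives a three-node taxonomy on which every rule that ignores them loses an unbounded factor. Recent work determines the worst-case squared error on every tree when all nodes are observed with equal noise [15], but that benchmark involves neither priors nor missing classifiers.

OUR CONTRIBUTION.
We model the available scores as posterior probabilities with independent Gaussian errors of known variance. The documents may follow any distribution with the given class prior. Both scenarios are covered.

1. **Missing classifiers.** We define a number $p_v(\delta)$ that measures how often the prior allows an error of size $\delta$ to be hidden at node $v$. One algorithm has error tails bounded by $p_v$ at every node (Theorem 2.6). One distribution of documents forces these tails on every algorithm, at all nodes together (Theorem 2.8). The bounds match up to polylogarithmic factors and inverse-polynomial additive terms. In this sense the same algorithm is near-optimal for every weighted $L_q$ loss (Corollary 2.9).

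2. **Constant factors.** For precision-weighted squared error, the optimal risk plus one is within a universal factor of an explicit quantity $\Psi$ (Theorems 3.5 and 3.8). A dynamic program achieves risk $O(\Psi)$ with $O(n)$ arithmetic operations per document on an $n$-node tree, after polynomial preprocessing.

## 2. SMOOTHING WITH CLASS PRIORS

NOTATION.
Let $T$ be a tree with $n\ge2$ nodes and root $o$, and let $T_v$ be the subtree at $v$. We identify each $v\ne o$ with the edge to $\mathrm{parent}(v)$. For a signed measure $\nu$ on the nodes, let $\theta_\nu(v)=\nu(T_v)$, a vector indexed by $v\neq o$. The unit mass at $c$ is $\mathbf 1_c$.

Each $v\ne o$ has a *precision* $w_v\ge0$, where $w_v=0$ means that its classifier is missing. We write $\langle f,f'\rangle=\sum_{v\ne o}w_vf(v)f'(v)$ and $\|f\|^2=\langle f,f\rangle$.

### 2.1 Formulation

A document has a posterior distribution $\mu$ over the classes. The ideal score at $v$ is $\theta(v)=\theta_\mu(v)$, the probability that the document belongs to a class in $T_v$. We observe

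$$x(v)=\theta(v)+Z_v/\sqrt{w_v}\qquad\text{for all }v\text{ with }w_v>0,$$

where the $Z_v$ are independent standard Gaussians, independent of $\mu$.

A *corpus* is a probability law for $\mu$. Its class prior is $\pi=\mathbb E\mu$. Scenario I is the case in which $\pi$ is supported on the leaves. A *post-processor* is any rule, possibly randomized, that maps $x$ to a score vector $y$. It may depend on $T$, $w$ and $\pi$.

PROBLEM 2.1. *Given $T$, $w$, $\pi$ and a loss function, find a post-processor that minimizes the largest expected loss over all corpora with prior $\pi$.*

We call this min-max value the *optimal risk*. A vector is *consistent* if it equals $\theta_\mu$ for a distribution $\mu$ on the support of $\pi$. Consistent vectors are the averages of the Boolean labelings allowed in [11]. In particular, no child scores higher than its parent.

Errors at $v$ arise when probability mass can move across the edge $v$ without being noticed.

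DEFINITION 2.2. *For $\delta>0$, a $\delta$-exchange across $v$ is a pair of nonnegative measures, $\alpha$ on $T_v$ and $\beta$ on $T\setminus T_v$, each of mass $\delta$, with $\|\theta_\alpha-\theta_\beta\|\le1$. For $\delta\le1$, let $p_v(\delta)$ be the largest $p\in[0,1]$ such that some $\delta$-exchange across $v$ satisfies $p(\alpha+\beta)\le\pi$. If there is no exchange, let $p_v(\delta)=0$.*

An exchange can be scaled down, so $p_v$ is nonincreasing. Both of our lower bounds use the following standard inequality.

LEMMA 2.3. *Let $P_0,P_1$ be the laws of $x$ under ideal scores $\theta_0,\theta_1$. Put $s=\|\theta_0-\theta_1\|$ and $\eta=|\theta_0(v)-\theta_1(v)|$. Every post-processor satisfies*

$$e^{s^2/2}P_0\big(|y(v)-\theta_0(v)|\ge\eta/2\big)+P_1\big(|y(v)-\theta_1(v)|\ge\eta/2\big)\ge\tfrac12 .$$

PROOF. Under $P_1$, the log-likelihood ratio $\ln(dP_1/dP_0)$ is $N(s^2/2,s^2)$. Hence $P_1(H)\le\frac12+e^{s^2/2}P_0(H)$ for every event $H$. Take $H$ to be the first event in the display. Its complement is contained in the second. □

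### 2.2 Algorithm for an Arbitrary Set of Missing Classifiers

Call $h:T\to\mathbb R$ *admissible* if $h(c)=h(\mathrm{parent}(c))$ whenever $w_c=0$. For such $h$, define

$$X_h=h(o)+\sum_{c:\,w_c>0}\big(h(c)-h(\mathrm{parent}(c))\big)x(c),\qquad 
\mathcal E(h)=\sum_{c:\,w_c>0}\frac{\big(h(c)-h(\mathrm{parent}(c))\big)^2}{w_c}.$$

Given $\mu$, the statistic $X_h$ is Gaussian with mean $\sum_c\mu(c)h(c)$ and variance $\mathcal E(h)$. To estimate $\theta(v)$, we want an $h$ with small variance that is close to the indicator of $T_v$ on the likely classes. For $j\ge0$, let

$$\omega_{v,j}=\min_{h\text{ admissible}}\ \Big\{\sqrt{\mathcal E(h)}+2^j\sum_c\pi(c)\,\big|1_{T_v}(c)-h(c)\big|\Big\},\tag{1}$$

and let $h_{v,j}$ be a minimizer. One exists because clipping $h$ to $[0,1]$ increases neither term.

LEMMA 2.4. *If $0<\delta\le1$ and $\omega_{v,j}\ge\delta$, then $p_v(\delta)\ge2^{-j}$.*

PROOF. The second term in (1) is the maximum of $\sum_c\nu(c)(1_{T_v}(c)-h(c))$ over signed measures with $|\nu|\le2^j\pi$. This set is compact and convex, so the minimax theorem [13] lets us exchange the minimum and the maximum. Summation by parts gives

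$$\sum_c\nu(c)h(c)=h(o)\,\nu(T)+\sum_{c\ne o}\big(h(c)-h(\mathrm{parent}(c))\big)\theta_\nu(c).\tag{2}$$

Thus $\inf_h\{\sqrt{\mathcal E(h)}-\sum_c\nu(c)h(c)\}$ is $0$ if $\nu(T)=0$ and $\|\theta_\nu\|\le1$, and is $-\infty$ otherwise. So some $\nu$ with these two properties and $|\nu|\le2^j\pi$ has $\nu(T_v)=\omega_{v,j}$.

View $\theta_\nu$ as a flow from the positive part of $\nu$ to its negative part. Decompose it into weighted paths that follow the direction of flow on every edge. Keep only the paths that cross $v$, and let $\alpha$ and $\beta$ be the measures of their first and last nodes. Each has mass $\omega_{v,j}$. Moreover $\alpha+\beta\le|\nu|$, and $|\theta_\alpha-\theta_\beta|\le|\theta_\nu|$ on every edge. Scaling down to mass $\delta$ gives the required exchange. □

The estimators for small $j$ are accurate on typical documents, while those for large $j$ protect against rare ones. Figure 1 chooses between them by intersecting intervals. The integer $J\ge1$ sets the resolution.

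```
Algorithm PRIORSMOOTH (x, J)
Preprocessing: solve (1) for every v ≠ o and j = 0, ..., J
1. for each v ≠ o
2.     for j = 0 : J
3.         I(j) = closed interval with center X_h, for h = h(v,j),
                  and radius 3·sqrt(J)·ω(v,j)
4.     k = least index such that I(k) ∩ ... ∩ I(J) is nonempty
5.     y(v) = midpoint of this intersection, clipped to [0,1]
```
**Figure 1: Smoothing with priors and missing classifiers.**

LEMMA 2.5. *For every corpus with prior $\pi$, every $v\neq o$ and every $j\le J$, we have $\Pr(\theta(v)\notin I(j))\le2\cdot2^{-j}$.*

PROOF. Write $h=h_{v,j}$ and $\omega=\omega_{v,j}$. Given $\mu$, the bias of $X_h$ is at most $\sum_c\mu(c)|1_{T_v}(c)-h(c)|$. By (1), this quantity has expectation at most $2^{-j}\omega$. It therefore exceeds $\omega$ with probability at most $2^{-j}$.

The noise in $X_h$ has standard deviation at most $\omega$. Its absolute value exceeds $2\sqrt J\omega$ with probability at most $2e^{-2J}\le2^{-J}$. Finally, $1+2\sqrt J\le3\sqrt J$. □

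THEOREM 2.6. *For every corpus with prior $\pi$, every $v\ne o$ and every $\delta\in(0,1]$, the output of* PRIORSMOOTH *satisfies*

$$\Pr\big(|y(v)-\theta(v)|>6\sqrt J\,\delta\big)\le8\,p_v(\delta)+4\cdot2^{-J}.$$

PROOF. We may assume $p_v(\delta)<1$. Let $i\le J$ be the largest index with $2^{-i}>p_v(\delta)$. Then $2^{-i}\le\max\{2p_v(\delta),2^{-J}\}$, and Lemma 2.4 gives $\omega_{v,i}<\delta$.

By Lemma 2.5, with probability at least $1-4\cdot2^{-i}$, all of $I(i),\dots,I(J)$ contain $\theta(v)$. In that case $k\le i$, so the midpoint chosen in step 5 lies in $I(i)$. Its distance from $\theta(v)$ is at most $6\sqrt J\omega_{v,i}$, and clipping does not increase it. □

COMPLEXITY. Preprocessing solves $O(nJ)$ second-order cone programs of size $O(n)$, in polynomial time to any prescribed accuracy. If we use feasible solutions within $\varepsilon$ of optimal, together with their objective values, the error threshold in Theorem 2.6 becomes $6\sqrt J(\delta+\varepsilon)$. Each document takes $O(n^2J)$ operations.

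### 2.3 One Corpus Is Hard at Every Node

A single exchange gives a lower bound at a single node. This says little about total loss, because the exchanges for different nodes may all draw on the same prior mass. The next lemma uses the tree to reroute them so that little mass is shared. Put $K=\lfloor\log_2n\rfloor+1\ge2$.

LEMMA 2.7. *Let $\sigma$ be a nonnegative measure. Suppose every edge in a set $Y$ has a $\delta$-exchange with $\alpha+\beta\le\sigma$, and put $\eta=\delta/K$. Then there is a finite family of pairs $(\alpha,\beta)$ of nonnegative measures, each measure of mass $\eta$, such that:*

*(a) every pair has $\|\theta_\alpha-\theta_\beta\|\le2$;*

*(b) the sum of $\alpha+\beta$ over the family is at most $3K\sigma$;*

*(c) for every $v\in Y$, some pair has $|\theta_\alpha(v)-\theta_\beta(v)|=\eta$.*

PROOF. Take the centroid decomposition of $T$. Starting with $T$, delete from each connected piece a node that leaves components of at most half its size, and recurse on the components. There are at most $K$ levels, and the pieces on one level are disjoint. The smallest piece that contains a given path has its centroid on that path.

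*Assigning edges to pieces.* Fix $v\in Y$ and its exchange $(\alpha,\beta)$. Give the path from $c$ to $c'$ the weight $\alpha(c)\beta(c')/\delta$. All these paths cross $v$, and they traverse any given edge in the same direction. Hence the weight of the paths using an edge equals $|\theta_\alpha-\theta_\beta|$ on that edge.

At most $K$ pieces contain $v$. So for some piece $P$, with centroid $z$, paths of total weight at least $\eta$ lie in $P$ and pass through $z$. Keep these paths, scale their total weight to $\eta$, and assign $v$ to $P$.

Let $\nu_v$ be the measure of their endpoints on the side of $v$ away from $z$, and let $\nu'_v$ be the measure of their other endpoints. Both are supported in $P$, and both are at most $\sigma$. Deleting or shortening paths reduces the load on each edge, so

$$\|\theta_{\nu_v}-\theta_{\nu'_v}\|\le1,\qquad\|\theta_{\nu_v}-\eta\,\theta_{\mathbf 1_z}\|\le1.\tag{3}$$

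*Rerouting.* Fix a piece $P$ to which some edge is assigned, and regard its centroid $z$ as the root. Let $v_1,\dots,v_k$, in depth-first order, be the edges assigned to $P$ that have no such edge beyond them. Put into the family the pairs

$$(\nu_{v_1},\nu'_{v_1})\quad\text{and}\quad(\nu_{v_i},\nu_{v_{i+1}})\ \ (1\le i<k).$$

Property (a) follows from (3) and the triangle inequality. The measures $\nu_{v_i}$ have disjoint supports, and each is used at most twice. So the pairs for $P$ sum to at most $3\sigma$ restricted to $P$. Summing over the levels gives (b).

For (c), let $v$ be assigned to $P$. The indices $i$ for which $v_i$ equals $v$ or lies beyond $v$ form a nonempty interval. If this interval is not all of $\{1,\dots,k\}$, then $v$ separates the supports of some consecutive $\nu_{v_i}$ and $\nu_{v_{i+1}}$. Otherwise, every path kept for $v_1$ crosses $v$, and so $v$ separates the supports of $\nu_{v_1}$ and $\nu'_{v_1}$. □

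THEOREM 2.8. *For every $T,w,\pi$ and $J\ge1$, there is a corpus with prior $\pi$ that has the following property. For every post-processor, every $v\ne o$, and every $\delta\in[2^{-J},1]$ with $p_v(\delta)\ge2^{-J}$,*

$$\Pr\Big(|y(v)-\theta(v)|\ge\frac{\delta}{4K}\Big)\ge\frac{p_v(\delta)}{960\,K(J+1)^2}.$$

PROOF. For all $i,j\in\{0,\dots,J\}$, apply Lemma 2.7 with exchange size $2^{-i}$, measure $\sigma=2^j\pi$, and $Y=\{v:p_v(2^{-i})\ge2^{-j}\}$. Give each resulting pair $f=(\alpha_f,\beta_f)$ the probability $r_f=2^{-j}/(12K(J+1)^2)$. Write $\eta_f=2^{-i}/K\le\frac12$ for the mass of $\alpha_f$. By (b),

$$\sum_fr_f(\alpha_f+\beta_f)\le\pi/4.$$

Form a random set $\mathcal A$ by including each $f$ independently with probability $r_f$. Put $m=\sum_{f\in\mathcal A}\eta_f$, so that $\mathbb Em\le1/8$. For each $f\in\mathcal A$, choose $\alpha_f$ or $\beta_f$ by an independent fair coin. Let $\nu$ be the sum of the chosen measures if $m\le1$, and let $\nu=0$ otherwise. Since $\bar\nu=\mathbb E\nu\le\pi/8$, the formula

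$$\mu=\nu+(1-\nu(T))\,\frac{\pi-\bar\nu}{1-\bar\nu(T)}$$

defines a random probability distribution with $\mathbb E\mu=\pi$. This is the corpus.

Given $v$ and $\delta$, round $\delta$ and $p_v(\delta)$ down to powers of two, $2^{-i}$ and $2^{-j}$. Then $v$ lies in the corresponding set $Y$. Let $f$ be the pair supplied by (c). By Markov's inequality, the other pairs contribute at most $\frac12$ to $m$ with probability at least $\frac34$. Thus $\Pr(f\in\mathcal A,\ m\le1)\ge\frac34r_f$.

Condition on such an $\mathcal A$ and on all coins except that of $f$. Two equally likely score vectors remain. They are at distance at most $2$, and they differ by $\eta_f$ at $v$. By Lemma 2.3, the error at $v$ is at least $\eta_f/2\ge\delta/(4K)$ with conditional probability at least $e^{-2}/4$. The unconditional probability is at least $3e^{-2}r_f/16\ge r_f/40$, which gives the claim. □

COROLLARY 2.9. *Consider the loss $\sum_{v\ne o}a_v|y(v)-\theta(v)|^q$, with $q\ge1$ and arbitrary weights $a_v\ge0$, including at missing nodes. Put*

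$$|a|=\sum_va_v,\qquad\Lambda=\sum_va_v\int_0^1q\,\delta^{q-1}p_v(\delta)\,d\delta .$$

*Then*

$$\frac{\Lambda-2^{1-J}|a|}{960K(J+1)^2(4K)^q}\ \le\ \text{optimal risk}\ \le\ \text{risk of PRIORSMOOTH}\ \le\ 8(6\sqrt J)^q\Lambda+2^{2-J}|a| .$$

*A consistent output can be obtained at the cost of a factor $2^q$ in the upper bound.*

PROOF. Integrate the tail bounds of Theorems 2.6 and 2.8. In the lower bound, each of the excluded ranges $\delta<2^{-J}$ and $p_v(\delta)<2^{-J}$ contributes at most $2^{-J}|a|$ to $\Lambda$.

For the last claim, replace $y$ by a nearest consistent vector in the $a$-weighted $L_q$ seminorm. This is a convex program. Since $\theta$ is consistent almost surely, the triangle inequality shows that the distance to $\theta$ at most doubles. □

Fix $b$ and $q$, and take $J=\lceil b\log_2n\rceil$. The risk of PRIORSMOOTH is then at most $O(\log^{3+3q/2}n)$ times the optimal risk, plus $O(n^{-b}\log^{q/2}n)\,|a|$. The algorithm uses neither $a$ nor $q$; only the optional projection does.

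## 3. OPTIMAL SMOOTHING FOR PRECISION-WEIGHTED LOSS

In this section the loss is $\|y-\theta\|^2$, so missing nodes are not scored. The raw scores have risk equal to the number of available classifiers.

### 3.1 Formulation

Write $\varphi_c=\theta_{\mathbf 1_c}$. Let $d(c,c')=\|\varphi_c-\varphi_{c'}\|^2$, which is the total precision on the path between $c$ and $c'$. Let $B(c,r)$ be the closed ball for $d$.

For $t\ge1$ and integers $u\ge1$, put $r_u(t)=\max\{t^2/u,\,t\}$. Note that $r_u(\kappa t)\ge\kappa r_u(t)$ for $\kappa\ge1$, and that $r_u(t)\le2r_{2u}(t)$.

DEFINITION 3.1. *Let $\psi(c)$ be the least $t\in\{1,2,4,\dots\}$ such that*

$$\pi\big(B(c,r_u(t))\big)\ge e^{-u}/t\qquad\text{for all integers }u\ge1.\tag{4}$$

*Put $\Psi=\sum_c\pi(c)\psi(c)$.*

Any $t$ at least as large as the diameter satisfies (4), so $\psi$ is finite. We show that the optimal risk plus one is of order $\Psi$.

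### 3.2 Algorithm

We first make $T$ binary by inserting nodes with zero precision and zero prior. This at most doubles $n$ and preserves $d$, $\psi$ and the loss on the original nodes.

For a node set $S\ni o$, let $V_S$ be the span of $\{\varphi_s:s\in S\}$, and let $\Pi_S$ be the orthogonal projection onto it. We identify vectors that agree on the observed nodes. In $V_S$, each node outside $S$ has the sum of its children's scores. As in [11], we charge for departures from the hierarchical constraint. Here the charge is on the size of $S$, and the prior decides which sets are available.

*The decomposition.* Give node $c$ the weight $\chi(c)=\pi(c)\psi(c)$. The initial pieces are the components of $T\setminus\{o\}$. A *lower boundary* of a piece is a node outside it whose parent is inside it.

To split a piece $P$, delete a node $z$ that leaves components of weight at most $\chi(P)/2$. If $P$ has a lower boundary $b$, also delete the least common ancestor $z'$ of $z$ and $b$. The remaining components, at most five, are the children of $P$. Continue until no nodes remain.

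Every piece has at most one lower boundary. Indeed, a child of $P$ with two would contain their least common ancestor, whereas $\{z,z',b\}$ is closed under taking least common ancestors.

A *pruning* $\mathcal P$ is a set of pieces that contains the parent of each of its non-initial members. Let $S(\mathcal P)$ consist of $o$ and the nodes deleted in splitting these pieces. Then $\dim V_{S(\mathcal P)}\le2|\mathcal P|$. There are at most $2^{2+5k}$ prunings of size $k$, since a pruning is specified by recording which initial pieces and which children of its members it contains.

Suppose $P$ is about to be split, and let $t$ be the parent of its top node. On the edges incident to $P$, every vector in the current space is a multiple of $\varphi_b-\varphi_t$, or is zero if there is no $b$. The split therefore adds an orthogonal summand $W_P$ that depends only on $P$. It is spanned by the components of $\varphi_z-\varphi_t$ and $\varphi_{z'}-\varphi_t$ orthogonal to $\varphi_b-\varphi_t$, or by $\varphi_z-\varphi_t$ alone if there is no $b$.

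Consequently, the dynamic program in Figure 2 minimizes

$$\|x-\Pi_{S(\mathcal P)}x\|^2+80\,|\mathcal P|.\tag{5}$$

```
Algorithm PRUNESMOOTH (x)
Preprocessing: compute ψ, the decomposition, and the spaces W(P)
1. for each piece P, children before parents
2.     gain(P) = squared norm of the projection of x on W(P)
3.     best(P) = max{0, gain(P) − 80 + sum of best over children of P}
4. going top-down, keep P if best(P) > 0 and P is initial
       or its parent was kept
5. y = sum over kept pieces P of the projection of x on W(P)
```
**Figure 2: Smoothing for precision-weighted squared loss.**

LEMMA 3.2. *For each fixed $\mu$ and each pruning $\mathcal P$,*

$$\mathbb E\|y-\theta\|^2\le3\|\theta-\Pi_{S(\mathcal P)}\theta\|^2+184|\mathcal P|+68 .$$

PROOF. This is the usual model selection argument [2]. Put $y^*=\Pi_{S(\mathcal P)}\theta$, $k=|\mathcal P|$ and $\xi=x-\theta$. For a pruning $\mathcal P'$ of size $k'$, let $\Pi'$ project onto $V_{S(\mathcal P)}+V_{S(\mathcal P')}$. If $\mathcal P'$ minimizes (5), then

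$$\|y-\theta\|^2\le\|y^*-\theta\|^2+2\langle\xi,y-y^*\rangle+80(k-k'),$$

$$2\langle\xi,y-y^*\rangle\le4\|\Pi'\xi\|^2+\tfrac12\|y-\theta\|^2+\tfrac12\|y^*-\theta\|^2 .$$

For each fixed $\mathcal P'$ we have $\mathbb E\exp(\|\Pi'\xi\|^2/4)\le2^{k+k'}$. Jensen's inequality gives

$$\mathbb E\max_{\mathcal P'}\big(4\|\Pi'\xi\|^2-80k'\big)\le16\ln\sum_{k'\ge0}2^{2+5k'}2^{k+k'}e^{-5k'}\le12k+34 .$$

Combining the three displays proves the lemma. □

It remains to find a good pruning. We use a maximum principle for the residual.

LEMMA 3.3. *Let $S\ni o$ be any node set and $\mu$ any distribution. Put $f=\theta_\mu-\Pi_S\theta_\mu$ and $U(c)=\langle f,\varphi_c\rangle$. Then*

$$0\le U(c)\le\|\varphi_c-\Pi_S\varphi_c\|^2\qquad\text{for all }c.$$

PROOF. Write $f=\theta_{\mu-\nu}$, with $\nu$ a signed measure on $S$. Since $\varphi_o=0$, we may take $\nu(T)=1$. We have $U=0$ on $S$ and $U(v)-U(\mathrm{parent}(v))=w_vf(v)$.

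Let $F$ be a nondecreasing function of $U$ that vanishes on $S$. By (2),

$$\sum_c\mu(c)F(c)=\sum_{v\ne o}f(v)\big(F(v)-F(\mathrm{parent}(v))\big).$$

Each term on the right is nonnegative, and is positive if $F$ changes across $v$. So $\sum_c\mu(c)F(c)\le0$ forces $F\equiv0$. Taking $F=\min\{U,0\}$ gives $U\ge0$.

For $\mu=\mathbf 1_c$, taking $F=\max\{U-U(c),0\}$ shows that $\langle\varphi_c-\Pi_S\varphi_c,\varphi_{c'}\rangle\le\|\varphi_c-\Pi_S\varphi_c\|^2$ for all $c'$. The left side is symmetric in $c$ and $c'$. Averaging over $c'$ with respect to a general $\mu$ gives the upper bound. □

LEMMA 3.4. *Let $\mu$ be a distribution and $M=\sum_c\mu(c)\psi(c)$. Some pruning satisfies $|\mathcal P|\le6\Psi+45M$ and $\|\theta_\mu-\Pi_{S(\mathcal P)}\theta_\mu\|^2\le8M$.*

PROOF. *Step 1: balls are heavy.* For all $c$ and $u$, we claim that

$$\chi\big(B(c,2r_u(\psi(c)))\big)\ge e^{-u}.\tag{6}$$

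If $\psi\ge\psi(c)$ throughout $B(c,r_u(\psi(c)))$, this follows from (4). Otherwise that ball contains some $c'$ with $\psi(c')\le\psi(c)/2$. The ball in (6) for $c'$ is then contained in the one for $c$, and we use induction on $\psi$.

*Step 2: balls are cheap to reach.* Start with the pruning $\mathcal P_0$ of all pieces of weight at least $1/e$. Weights at least halve from parent to child, so the pieces with weight in $[2^i/e,2^{i+1}/e)$ are disjoint. Hence $|\mathcal P_0|\le2e\Psi\le6\Psi$.

Take any pruning that contains $\mathcal P_0$. A ball is connected, so if it misses $S$ it lies in one unsplit piece, of weight less than $1/e$. Keep splitting the piece that contains it. By (6), at most $2(u-1)$ splits make $S$ meet $B(c,2r_u(\psi(c)))$. In particular, the case $u=1$ shows that $d(c,S)\le2\psi(c)^2$ already holds.

*Step 3: greedy refinement.* Let $f$ and $U$ be as in Lemma 3.3 for the current $S$, and suppose $Q=\|f\|^2\ge8M$. Since $\sum_c\mu(c)U(c)=Q$, some $c$ has $U(c)\ge(Q/M)\psi(c)$. Write $\tilde\varphi=\varphi-\Pi_S\varphi$ and $D=\|\tilde\varphi_c\|^2$. Then

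$$8\psi(c)\le U(c)\le D\le d(c,S)\le2\psi(c)^2 .$$

Take $u=\lceil8\psi(c)^2/D\rceil\le10\psi(c)^2/D$, so that $2r_u(\psi(c))\le D/4$. By Step 2, adding $k\le20\psi(c)^2/D$ pieces puts into $S$ a node $z$ with $d(c,z)\le D/4$.

Since $\|\tilde\varphi_z-\tilde\varphi_c\|\le\sqrt D/2$, we have $\langle\tilde\varphi_z,\tilde\varphi_c\rangle\ge D/2$ and $\|\tilde\varphi_z\|^2\le9D/4$. Apply Lemma 3.3 to the old set $S$ with $c$ added. The residual for that set is $f-U(c)\tilde\varphi_c/D$, so

$$U(z)\ge U(c)\langle\tilde\varphi_z,\tilde\varphi_c\rangle/D\ge U(c)/2 .$$

The squared residual $Q'$ of the enlarged pruning therefore satisfies

$$Q-Q'\ge\frac{U(z)^2}{\|\tilde\varphi_z\|^2}\ge\frac{Q^2\psi(c)^2}{9M^2D}\ge\frac{Q^2k}{180M^2}.$$

Repeat until the squared residual is below $8M$. Every round adds a piece, so the process ends. In each round but the last, $(Q-Q')/Q^2\le1/Q'-1/Q$, and these terms sum to at most $1/(8M)$. The last round contributes at most $1/(8M)$. So at most $180M^2/(4M)=45M$ pieces are added in total. □

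THEOREM 3.5. *For every distribution $\mu$,* PRUNESMOOTH *satisfies*

$$\mathbb E\|y-\theta_\mu\|^2\le10^4\Big(\Psi+\sum_c\mu(c)\psi(c)\Big).$$

*Its risk on every corpus with prior $\pi$ is therefore at most $2\cdot10^4\,\Psi$.*

PROOF. Combine Lemmas 3.2 and 3.4, use $\Psi\ge1$, and average over $\mu$. □

COMPLEXITY. For given $c$ and $t$, condition (4) need only be tested at the least $u$ producing each distinct ball. Preprocessing is therefore polynomial in $n$ and the logarithm of the diameter.

For a document, each gain is computed from $O(1)$ path sums of $w_vx(v)$, which are available from prefix sums. The output is a combination of the vectors $\varphi_s$, and is evaluated by subtree sums. The total is $O(n)$ arithmetic operations. Projecting onto the consistent vectors cannot increase the loss; this optional step is not included in the $O(n)$ bound.

### 3.3 A Matching Lower Bound

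Fix any post-processor, clipped to $[0,1]$. Let $R$ be its largest risk over corpora with prior $\pi$, and put $G=R+1$. Let $\mathcal C$ be the support of $\pi$.

Its risk at a fixed $\mu$ is a bounded nonnegative function on the simplex over $\mathcal C$. The concave envelope of this function is at most $R$ at $\pi$, which is a relative interior point. Take a supporting affine function there and add $G$ to it. This gives $g:\mathcal C\to\mathbb R$ with

$$g\ge G,\qquad\sum_c\pi(c)g(c)\le2G,\qquad\mathbb E\|y-\theta_\mu\|^2\le\sum_c\mu(c)g(c)\ \text{ for all }\mu\text{ on }\mathcal C.\tag{7}$$

We show that (7) forces $\mathcal C$ to have small nets, and that small nets bound $\Psi$.

Let $L\ge1$ be an integer and $s=\ln(2L)$. An *$L$-fan* consists of a hub $z\in\mathcal C$ and $L$ candidates $c\in\mathcal C$, each satisfying

$$d(c,z)\ge\max\big\{2^{19}\max\{g(c),g(z)\}^2/s,\ 2s\big\}.$$

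Regard edge $v$ as an interval of length $w_v$. A family of fans is *separated* if every candidate can be given at least a quarter of the length of its path to its hub, with no overlap between candidates.

LEMMA 3.6. *A separated family contains at most $256G/s$ $L$-fans.*

PROOF. Otherwise take $k=\lfloor256G/s\rfloor+1$ of them. For a candidate $c$ with hub $z$, put $\delta_c=\sqrt{2s/d(c,z)}$. Then $\delta_c\le1$ and $\delta_c\max\{g(c),g(z)\}\le s/512$.

Place at each hub a mass equal to the largest $\delta_c$ in its fan. The total mass is at most $1$. This is clear for $k=1$. For $k\ge2$ we have $k\le512G/s$, and each mass is at most $s/(512G)$. Distribute the remaining mass in proportion to $\pi$.

Independently in each fan, do nothing with probability $\frac12$. Otherwise choose a candidate $c$ uniformly and move mass $\delta_c$ from the hub to $c$. By (7), the expected loss under the resulting random $\mu$ is at most $2G+ks/256$.

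Now fix a candidate $c$ and an edge $v$ on its path, and condition on the other fans. The outcomes "nothing" and "$c$" have probabilities $1/2$ and $1/(2L)$. Their score vectors are at squared distance $2s$ and differ by $\delta_c$ at $v$. Lemma 2.3, with $e^s=2L$, gives

$$\mathbb E(y(v)-\theta(v))^2\ge\frac{\delta_c^2}{4}\cdot\frac1{8L}.$$

Summing over the portions given to the $kL$ candidates, the expected loss is at least $ks/64$. Hence $ks\le512G/3$, contradicting $ks>256G$. □

Put $A=2^{20}$ and $\rho_u(c)=A\,r_u(g(c))$.

LEMMA 3.7. *For each $u\in\{1,2,4,\dots\}$, there is a set $N_u$ with $|N_u|\le40e^{3u}G$ such that every $c\in\mathcal C$ is within distance $\rho_u(c)$ of $N_u$.*

PROOF. Order $\mathcal C$ by nondecreasing $g$, and let $N_{1/2}=\emptyset$. To form $N_u$, start from $N_{u/2}$ and scan $\mathcal C$ in order. Add $c$ unless the set already contains $c$ or an earlier class within distance $\rho_u(c)$ of it. The covering property follows.

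Any two members of $N_1$ are at distance more than $A$ times the larger of their values of $g^2$. Pair them up, leaving out at most one, so as to minimize the total number of edges on the connecting paths. These paths are edge-disjoint, since two that share an edge could be re-paired with fewer edges. The pairs form a separated family of $1$-fans, so Lemma 3.6 gives $|N_1|\le741G$.

Now let $u\ge2$ and $c\in N_u\setminus N_{u/2}$. There is an earlier class $z\in N_{u/2}$ with

$$\rho_u(c)<d(c,z)\le\rho_{u/2}(c)\le2\rho_u(c).$$

The inequality $\rho_u(c)<\rho_{u/2}(c)$ implies $g(c)>u/2$. Take $L=3^u$, so that $u\le s\le2u$. Then $d(c,z)>Ag(c)^2/s$ and $d(c,z)>Ag(c)\ge2s$. Thus $c$ qualifies as a candidate with hub $z$.

Give $c$ the initial portion of length $\rho_u(c)/2$ of its path to $z$. This is at least a quarter of the path. The portions are disjoint, because any two newly added classes are farther apart than the larger of their values of $\rho_u$.

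Group the new classes by hub into $L$-fans, discarding fewer than $L$ at each hub. This yields at least $|N_u|/L-|N_{u/2}|$ separated fans. By Lemma 3.6,

$$|N_u|\le3^u\big(|N_{u/2}|+256G\big).$$

Since $2\cdot3^u\le e^{3u/2}$ for $u\ge2$, induction gives $|N_u|\le741e^{3(u-1)}G\le40e^{3u}G$. □

THEOREM 3.8. *There is a universal constant $C$ such that, for every $T$, $w$ and $\pi$, the optimal risk under the loss $\|y-\theta\|^2$ lies between $\Psi/C-1$ and $C\Psi$.*

PROOF. The upper bound is Theorem 3.5. For the lower bound, call $c\in\mathcal C$ *high* if $t(c):=\psi(c)/2\ge16Ag(c)$. By (7), the other classes contribute at most $64AG$ to $\Psi$.

For a high class $c$, condition (4) fails at $t=t(c)$ and some integer $j$. Put $u=1$ if $j<8$. Otherwise let $u$ be the power of two in $(j/8,j/4]$. In both cases $r_j(t)\ge r_u(t)/8$ and $e^{-j}\le e^{3-4u}$. Therefore

$$\pi\big(B(c,r_u(t(c))/8)\big)<e^{3-4u}/t(c).\tag{8}$$

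Choose $z\in N_u$ with $d(c,z)\le\rho_u(c)\le r_u(t(c))/16$, and label $c$ by $(u,z)$.

Among the high classes with a given label, let $c^*$ have the largest $t$. All of them lie in the ball (8) around $c^*$, and all have $\psi\le2t(c^*)$. Together they contribute at most $2e^{3-4u}$ to $\Psi$. Summing over labels with Lemma 3.7,

$$\Psi\le64AG+\sum_{u}40e^{3u}G\cdot2e^{3-4u}\le(64A+1000)(R+1).$$

The post-processor was arbitrary, so the theorem follows. □

## 4. EXAMPLES

We report no experiments. The following cases can be computed by hand.

THE PRIOR IS NECESSARY.
Let the root have two leaves, both missing. Under the prior $(1-\eta,\eta)$, the output $(1,0)$ has expected $L_1$ error $2\eta$. A rule that ignores the prior behaves identically under $(\eta,1-\eta)$. Under one of these two priors its expected error is at least $1-2\eta$.

A MISSING INTERNAL CLASSIFIER.
Let the root have two missing children. Give each of them $k$ leaves of precision $w$, and let the prior be uniform on the leaves. The best exchange across either child $v$ spreads its mass evenly and has squared norm $2w\delta^2/k$. For $\delta\le1$ this gives $p_v(\delta)=\min\{1,1/(2\delta)\}$ when $\delta\le\sqrt{k/(2w)}$, and $p_v(\delta)=0$ otherwise. Up to logarithmic factors, the recoverable accuracy is $\min\{1,\sqrt{k/w}\}$.

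A SKEWED PRIOR.
Let $T$ be a path with unit precisions, so that the raw scores have risk $n-1$. Under the uniform prior, (4) gives $\Psi=\Theta(n^{1/3})$. If instead the $i$-th node from the top has prior proportional to $i^{-3}$, then $\psi(i)\le2i$ and $\Psi=O(1)$.

## 5. RELATED WORK

HIERARCHICAL SMOOTHING.
Punera and Ghosh [11] introduced the post-processing problem with missing scores and asked how to include priors. Their guarantees concern optimization of the smoothing objective, and their evidence on accuracy is experimental. Benabbas et al. [1] studied smoothing under sum constraints.

DENOISING FLOWS ON TREES.
The vectors $\theta_\mu$ are the tree flows of Chatterjee and Lafferty [3], who showed that least squares can be suboptimal for estimating them. The closest result to Section 3 is due to Wang [15]. For fully observed trees with equal noise levels, it determines the minimax squared error up to constants on every tree, and attains it in $O(n^2\log n)$ operations.

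Maximizing our optimal risk over $\pi$ gives that minimax risk, after normalization, and we claim no new result about this maximum. Theorem 3.8 determines the risk separately for each prior and allows unequal precisions. Section 2 also scores unobserved nodes and allows loss weights unrelated to the noise.

ESTIMATION TECHNIQUES.
Minimax Bayes problems with moment constraints were used by Donoho and Johnstone [6] for sequence models. Lemma 2.4 is an instance of Donoho's duality between affine estimators and hardest two-point subproblems [4]. The interval rule in Figure 1 follows Lepski [9] and Goldenshluger and Nemirovski [7]. Conditioning on all choices but one is Assouad's method [16]. The ingredient specific to Section 2 is the rerouting in Lemma 2.7, which makes the separate bounds hold on one corpus.

Section 3 uses penalized model selection [2], tree pruning [5], bases built from balanced tree splits [12], and a greedy approximation argument in the style of Jones [8]. Lifshits and Linde [10] used adaptive tree partitions to remove a logarithm from entropy bounds for summation operators, a phenomenon closely related to Lemma 3.4. The ball condition (4), and the passage from nets to measures in Theorem 3.8, are inspired by majorizing measures [14].

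## 6. CONCLUSION AND FUTURE WORK

Under independent Gaussian score errors, we have determined how well a post-processor can do given a tree, its class prior and its available classifiers. For arbitrary weighted $L_q$ losses, the answer is tight up to polylogarithmic factors and a small additive term. For precision-weighted squared loss, it is tight up to a universal factor and an additive constant.

We have not optimized the constants, and we do not know the best logarithmic factors in Section 2. Other open directions are taxonomies in which a class has several parents, systematically biased classifiers, and the choice of which classifiers to train under a budget.
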